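\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rev}{rev}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\title{The Local Rosenbrock Theorem by Block Elimination\\
with Application to Local Linearizations of Rational Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a polynomial system matrix is minimal at a point, then its elementary divisors at that point are the zero elementary divisors of its transfer function, and those of its state matrix are the pole elementary divisors. Dopico, Marcaida, Quintana and Van Dooren based their theory of local linearizations on this theorem, which they deduced from Rosenbrock's global theorem. This paper gives a direct proof in three steps of block elimination. It uses only the local Smith--McMillan form, which is needed to state the theorem, and the completion of linearly independent vectors to a basis. The field is arbitrary, the transfer function may be rectangular or singular, and the point may be both a pole and a zero. We deduce the versions for system matrices minimal in a set or at infinity, and the spectral characterization of local linearizations among locally minimal pencils.
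\end{abstract}

\section{Introduction}

A standard way to find the poles and zeros of a rational matrix $G(\la)$ is to express it through polynomial matrices as $G=D+CA^{-1}B$, and to work with $A$ and with the system matrix
\[
P=\begin{bmatrix}A&B\\-C&D\end{bmatrix}.
\]
The justification goes back to Rosenbrock \cite[Chapter 3, Theorem 4.1]{Rosen}. When $P$ is minimal, the Smith form of $A$ gives the finite poles of $G$ and the Smith form of $P$ gives its finite zeros, with all their partial multiplicities. The strong linearizations of \cite{strong} rely on this fact.

The pencils that arise from rational approximation of nonlinear eigenvalue problems, such as those in \cite{nlep}, may be minimal only in part of the complex plane. To treat them, Dopico, Marcaida, Quintana and Van Dooren \cite{local} developed a theory of local linearizations. Its central theorem \cite[Theorem 3.6]{local} says that minimality at one point $\la_0$ suffices for Rosenbrock's conclusion at $\la_0$. We call it the \emph{local Rosenbrock theorem}, and our purpose is to give a simpler proof of it.

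The proof in \cite{local} is a reduction to the global case. Two Smith forms are used to remove common factors from $P$, first on the left and then on the right. The new system matrix is shown to be minimal everywhere, and Rosenbrock's theorem is applied to it. Thus the link between $G$ and $P$ is supplied by the global theorem, whose proof must be added to obtain a complete argument.

Several routes to that link are known. The classical one \cite{Coppel,Kailath,Rosen} compares $P$ with a second representation of $G$, built from the Smith--McMillan form, and needs an equivalence theorem for minimal system matrices or for coprime matrix fractions. Coppel \cite{Coppel} works over principal ideal domains, which include the ring of rational functions defined at $\la_0$, and Dopico, Noferini and Zaballa \cite{EDD} have extended the theorem to elementary divisor domains. Local equivalence of systems was studied by Cullen \cite{Cullen}. Another route uses the pole and zero modules of Wyman and Sain \cite{WS}; see also \cite{Mich}. For state-space realizations of regular matrices there is also an approach through Jordan chains \cite[Chapter 8]{BGKR}.

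The proof given here uses none of these theories. After an identity block has been removed, the state matrix becomes a matrix $E$ that \emph{vanishes} at $\la_0$. Minimality then says that what remains of $B$ and of $C$ has full rank at $\la_0$, and adding multiples of $E$ cannot change this. Two further eliminations give local equivalences
\[
G\sim\diag(E^{-1},S),\qquad P\sim\diag(I,S),
\]
with the same matrix $S$, which has no pole at $\la_0$. Both halves of the theorem can be read from this display. The theorem is not new, and each kind of operation we use is standard. The contribution is the short argument obtained by performing them in this order.

Section \ref{sec:prelim} fixes the terminology. Section \ref{sec:main} contains the proof, a comparison with other proofs, and the versions in sets and at infinity. In Section \ref{sec:lin} we derive the spectral characterization of local linearizations. Section \ref{sec:block} proves the theorem of \cite{local} on block full rank pencils with the same tools, and Section \ref{sec:con} concludes. No result of \cite{local} is used in any proof. Its theorems are numbered here as in the arXiv version of July 2019.

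\section{Preliminaries}\label{sec:prelim}

Let $\F$ be any field and fix $\la_0\in\F$. Matrices have entries in $\F(\la)$, and we usually omit the variable. We write $\rank G$ for the normal rank of $G$, that is, its rank over $\F(\la)$. Blocks may be empty, and the blocks in $\diag(\cdot,\cdot)$ may be rectangular.

\begin{deff}
A rational matrix is \emph{defined at $\la_0$} if none of its entries has a pole there. A square matrix $R$ is \emph{regular at $\la_0$} if it is defined at $\la_0$ and $\det R(\la_0)\ne0$. Two matrices $G$ and $H$ are \emph{equivalent at $\la_0$}, written $G\sim H$, if $H=R_1GR_2$ with $R_1$ and $R_2$ regular at $\la_0$.
\end{deff}

By the adjugate formula, the inverse of a matrix regular at $\la_0$ is regular at $\la_0$. Hence $\sim$ is an equivalence relation. Adding a multiple of one block row or column to another gives an equivalent matrix whenever the multiplier is defined at $\la_0$.

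Every rational matrix $G$ of normal rank $r$ has a \emph{local Smith--McMillan form}
\begin{equation}\label{eq:SM}
G\sim\diag\big((\la-\la_0)^{\nu_1},\ldots,(\la-\la_0)^{\nu_r},0\big),
\end{equation}
with unique integers $\nu_1\le\cdots\le\nu_r$, called its \emph{invariant orders} at $\la_0$. We recall the reason. For existence, use a nonzero entry of least order at $\la_0$ to clear its row and column, scale it to a power of $\la-\la_0$, and repeat on the remaining submatrix. For uniqueness, note that $\nu_1+\cdots+\nu_j$ is the least order of a $j\times j$ minor, which is invariant under $\sim$ by the Cauchy--Binet formula.

\begin{deff}
The \emph{zero elementary divisors} of $G$ at $\la_0$ are the powers $(\la-\la_0)^{\nu_i}$ with $\nu_i>0$. Its \emph{pole elementary divisors} at $\la_0$ are the powers $(\la-\la_0)^{-\nu_i}$ with $\nu_i<0$. Both are listed with repetitions.
\end{deff}

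If $G$ is defined at $\la_0$, then so is the right side of \eqref{eq:SM}, and no $\nu_i$ is negative. In that case one speaks simply of \emph{elementary divisors}, and the positive $\nu_i$ are the \emph{partial multiplicities}. It is also clear from \eqref{eq:SM} that the invariant orders of $\diag(G,H)$ are those of $G$ together with those of $H$.

We need one auxiliary fact.

\begin{lem}\label{lem:complete}
Let $X$ be a $p\times k$ matrix defined at $\la_0$ with $\rank X(\la_0)=k$. Then $UX=\left[\begin{smallmatrix}I_k\\0\end{smallmatrix}\right]$ for some $U$ regular at $\la_0$. Likewise, if $Y$ is a $k\times m$ matrix defined at $\la_0$ with $\rank Y(\la_0)=k$, then $YV=[\,I_k\;\;0\,]$ for some $V$ regular at $\la_0$.
\end{lem}

\begin{proof}
Choose a constant matrix $Z$ such that $[\,X(\la_0)\;\;Z\,]$ is invertible, and put $U=[\,X\;\;Z\,]^{-1}$. The second statement is the transpose of the first.
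\end{proof}

\section{Poles and zeros from locally minimal system matrices}\label{sec:main}

We first treat a single finite point. The other cases reduce to this one.

\subsection{Minimality at a point and in subsets of $\F$}

A \emph{system matrix} is a partitioned matrix
\begin{equation}\label{eq:P}
P=\begin{bmatrix}A&B\\-C&D\end{bmatrix}\in\F(\la)^{(n+p)\times(n+m)}
\end{equation}
whose $n\times n$ block $A$, the \emph{state matrix}, is invertible over $\F(\la)$. Its \emph{transfer function} is the Schur complement $G=D+CA^{-1}B$, so that
\begin{equation}\label{eq:rank}
\rank P=n+\rank G.
\end{equation}

\begin{deff}[Minimality at a point]
The system matrix $P$ is \emph{minimal at $\la_0$} if it is defined at $\la_0$ and
\begin{equation}\label{eq:min}
\rank\begin{bmatrix}A(\la_0)&B(\la_0)\end{bmatrix}
=\rank\begin{bmatrix}A(\la_0)\\C(\la_0)\end{bmatrix}=n.
\end{equation}
\end{deff}

For polynomial $P$ this is \cite[Definition 3.1]{local}. If $n=0$, then $G=P$ and \eqref{eq:min} is vacuous. The last sentence of the following theorem, for polynomial $P$ and algebraically closed $\F$, is \cite[Theorem 3.6]{local}.

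\begin{theo}[Local Rosenbrock theorem]\label{th:main}
Let the system matrix $P$ in \eqref{eq:P} be minimal at $\la_0$, and let $G$ be its transfer function. Let $E$ be the $k\times k$ diagonal matrix whose diagonal entries are the elementary divisors of $A$ at $\la_0$. Then there is a matrix $S$, defined at $\la_0$, such that
\begin{equation}\label{eq:split}
G\sim\diag(E^{-1},S)\qquad\text{and}\qquad P\sim\diag(I_{n+k},S).
\end{equation}
Consequently, at $\la_0$, the pole elementary divisors of $G$ are the elementary divisors of $A$, and the zero elementary divisors of $G$ are the elementary divisors of $P$.
\end{theo}

\begin{proof}
\emph{Step 1: normalize $A$.} By \eqref{eq:SM}, $R_1AR_2=\diag(I_{n-k},E)$ with $R_1,R_2$ regular at $\la_0$. Replace $(A,B,C)$ by $(R_1AR_2,R_1B,CR_2)$. This preserves $G$, the ranks in \eqref{eq:min}, and the equivalence class of $P$. So we may assume that
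\[
P=\begin{bmatrix}I_{n-k}&0&B_1\\0&E&B_2\\-C_1&-C_2&D\end{bmatrix}.
\]
Since $E(\la_0)=0$, condition \eqref{eq:min} says that $\rank B_2(\la_0)=\rank C_2(\la_0)=k$. Put $D'=D+C_1B_1$. Then $G=D'+C_2E^{-1}B_2$, and clearing $-C_1$ and $B_1$ with the identity block gives
\[
P\sim\diag\left(I_{n-k},\begin{bmatrix}E&B_2\\-C_2&D'\end{bmatrix}\right).
\]

\emph{Step 2: normalize $B_2$.} Lemma \ref{lem:complete} gives $V$, regular at $\la_0$, with $B_2V=[\,I_k\;\;0\,]$. Partition $D'V=[\,D_1\;\;D_2\,]$ in the same way, and put $H=C_2+D_1E$. Then
\[
GV=\begin{bmatrix}HE^{-1}&D_2\end{bmatrix},
\qquad
\begin{bmatrix}E&B_2\\-C_2&D'\end{bmatrix}
\sim\begin{bmatrix}E&I_k&0\\-C_2&D_1&D_2\end{bmatrix}
\sim\begin{bmatrix}0&I_k&0\\-H&D_1&D_2\end{bmatrix},
\]
where the last operation subtracts the second block column times $E$ from the first. Clearing $D_1$ with $I_k$, changing a sign and reordering the columns, we get $P\sim\diag(I_n,[\,H\;\;D_2\,])$.

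\emph{Step 3: normalize $H$.} Since $E(\la_0)=0$, the matrix $H(\la_0)=C_2(\la_0)$ has rank $k$. Lemma \ref{lem:complete} gives $U$, regular at $\la_0$, with $UH=\left[\begin{smallmatrix}I_k\\0\end{smallmatrix}\right]$. Partition $UD_2=\left[\begin{smallmatrix}X\\S\end{smallmatrix}\right]$ in the same way. Then $X$ and $S$ are defined at $\la_0$, and
\begin{align*}
UGV&=\begin{bmatrix}E^{-1}&X\\0&S\end{bmatrix}
=\begin{bmatrix}E^{-1}&0\\0&S\end{bmatrix}\begin{bmatrix}I_k&EX\\0&I_{m-k}\end{bmatrix},\\[2pt]
U\begin{bmatrix}H&D_2\end{bmatrix}&=\begin{bmatrix}I_k&X\\0&S\end{bmatrix}
=\begin{bmatrix}I_k&0\\0&S\end{bmatrix}\begin{bmatrix}I_k&X\\0&I_{m-k}\end{bmatrix}.
\end{align*}
The last factor in each line is regular at $\la_0$. This proves \eqref{eq:split}.

All invariant orders of $E^{-1}$ are negative, and none of those of $S$ is negative. By \eqref{eq:split}, the pole elementary divisors of $G$ are therefore the diagonal entries of $E$. Its zero elementary divisors are those of $S$, which are those of $P$.
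\end{proof}

The next example runs the proof at a point that is both a pole and a zero.

\begin{example}
Take $\la_0=0$ and
\[
P=\left[\begin{array}{c|cc}\la&1&0\\\hline-1&0&1\\0&1&0\end{array}\right],
\qquad
G=\begin{bmatrix}1/\la&1\\1&0\end{bmatrix}.
\]
Here $n=k=1$, $E=\la$ and $V=I_2$. Steps 2 and 3 give
\[
H=\begin{bmatrix}1\\\la\end{bmatrix},\qquad
U=\begin{bmatrix}1&0\\-\la&1\end{bmatrix},\qquad
UD_2=\begin{bmatrix}1\\-\la\end{bmatrix}.
\]
Thus $S=-\la$, $G\sim\diag(1/\la,-\la)$ and $P\sim\diag(1,1,-\la)$. The elimination separates a simple pole from a simple zero, although they cancel in $\det G=-1$.
\end{example}

\begin{rem}[Origin of the operations]
The first transformation in Step 1 is Rosenbrock's strict system equivalence \cite{Rosen} with local multipliers; compare \cite{Cullen}. Splitting off the invertible part of a matrix function at a point is a familiar device, used for instance by Gohberg and Sigal \cite{GS}. Step 2 amounts to writing $GV$ as a right matrix fraction. Such fractions also occur in the classical proofs, but here the fraction is explicit and no theory of fractions is needed.
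\end{rem}

\begin{rem}[Comparison with other proofs]
The classical argument constructs a minimal representation from the Smith--McMillan form of $G$, and proves that any two minimal representations have the same invariants. The proof in \cite{local} adds to this the passage from local to global minimality. The proof above transforms only the given representation.

The shortest alternative we know is the module argument, carried out over the ring $\mathcal O$ of rational functions defined at $\la_0$. One sets $\Lambda=\{u\in\mathcal O^m:Gu\in\mathcal O^p\}$, turns \eqref{eq:min} into two B\'ezout identities, and uses them to establish isomorphisms
\[
\operatorname{coker}A\cong\mathcal O^m/\Lambda,\qquad
\operatorname{coker}P\cong\mathcal O^p/G\Lambda.
\]
One then computes both quotients from the Smith--McMillan form of $G$, and returns to elementary divisors through the uniqueness part of the structure theorem for modules. The proof above needs no translation into modules and back. It handles poles and zeros in one calculation, which also displays the transforming matrices.\footnote{Apart from \cite{local} and \cite{blockfull}, earlier proofs are described from our recollection of the standard arguments. We did not have access to the full text of \cite{EDD}.}
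\end{rem}

A system matrix is \emph{minimal in} $\Sigma\subseteq\F$ if it is minimal at every point of $\Sigma$. Elementary divisors \emph{in} $\Sigma$ are obtained by collecting those at all points of $\Sigma$. Applying Theorem \ref{th:main} point by point gives \cite[Theorem 3.7]{local}.

\begin{cor}\label{cor:set}
Let $P$ in \eqref{eq:P} be minimal in $\Sigma\subseteq\F$, with transfer function $G$. Then, in $\Sigma$, the pole elementary divisors of $G$ are the elementary divisors of $A$, and the zero elementary divisors of $G$ are the elementary divisors of $P$.
\end{cor}

When $\F$ is algebraically closed and $\Sigma=\F$, this is Rosenbrock's global theorem, which is thus obtained as a consequence of the local one.

\subsection{Minimality at infinity}

For an integer $g$, put $\rev_gG(\la)=\la^gG(1/\la)$. The \emph{invariant orders at infinity} of $G$ are the invariant orders of $G(1/\la)$ at $0$. A polynomial system matrix $P$ of degree $d$ is \emph{minimal at infinity} if $\rev_dP$ is minimal at $0$. The next corollary comprises \cite[Theorems 3.13 and 3.15]{local}.

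\begin{cor}\label{cor:inf}
Let $P$ in \eqref{eq:P} be polynomial of degree $d$ and minimal at infinity, and let its transfer function $G$ have normal rank $r$. Let $a_1\le\cdots\le a_k$ and $b_1\le\cdots\le b_u$ be the partial multiplicities at $0$ of $\rev_dA$ and $\rev_dP$, respectively. Then the pole and zero elementary divisors of $\rev_dG$ at $0$ are the $\la^{a_i}$ and the $\la^{b_j}$, respectively. The invariant orders of $G$ at infinity are
\[
(-a_k,\ldots,-a_1,\underbrace{0,\ldots,0}_{r-k-u},b_1,\ldots,b_u)-(d,\ldots,d).
\]
\end{cor}

\begin{proof}
The transfer function of $\rev_dP$ is
\[
\rev_dD+(\rev_dC)(\rev_dA)^{-1}(\rev_dB)=\rev_dG,
\]
so the first assertion is Theorem \ref{th:main} at $0$. By \eqref{eq:SM}, dividing $\rev_dG$ by $\la^d$ lowers each invariant order at $0$ by $d$. This gives the second assertion.
\end{proof}

\section{Spectral characterization of local linearizations}\label{sec:lin}

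We now apply Theorem \ref{th:main} to pencils. In this section $G$ is a $p\times m$ rational matrix. We let $\mathcal L$ be a polynomial system matrix of degree $\ell\le1$, with $n\times n$ state matrix $A$ and with transfer function $\widehat G$ of size $(p+s)\times(m+s)$, where $s$ is an integer.

\begin{deff}[{\cite[Definitions 4.1 and 4.3]{local}}]\label{def:lin}
The pencil $\mathcal L$ is a \emph{linearization of $G$ at $\la_0$} if it is minimal at $\la_0$ and
\begin{equation}\label{eq:lin}
\diag(G,I_{s_1})\sim\diag(\widehat G,I_{s_2})
\end{equation}
for some integers $s_1,s_2\ge0$ with $s_1-s_2=s$. It is a linearization of $G$ \emph{in} $\Sigma\subseteq\F$ if it is one at every point of $\Sigma$.
\end{deff}

The following result is \cite[Theorem 4.8]{local}.

\begin{theo}\label{th:spectral}
Suppose that $\mathcal L$ is minimal at $\la_0$. Then $\mathcal L$ is a linearization of $G$ at $\la_0$ if and only if
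\begin{itemize}
\item[\rm(a)] $\rank\mathcal L=\rank G+n+s$,
\item[\rm(b)] at $\la_0$, the elementary divisors of $A$ are the pole elementary divisors of $G$, and
\item[\rm(c)] at $\la_0$, the elementary divisors of $\mathcal L$ are the zero elementary divisors of $G$.
\end{itemize}
\end{theo}

\begin{proof}
Take any $s_1,s_2\ge0$ with $s_1-s_2=s$. The two matrices in \eqref{eq:lin} have the same size. By \eqref{eq:SM}, they are equivalent exactly when they have the same normal rank, the same negative invariant orders and the same positive invariant orders. By \eqref{eq:rank}, the first condition is (a). Identity blocks contribute only invariant orders equal to zero. Hence Theorem \ref{th:main}, applied to $\mathcal L$ and $\widehat G$, turns the other two conditions into (b) and (c).
\end{proof}

The characterization in a set follows point by point. Since $\rev_\ell\mathcal L$ has transfer function $\rev_\ell\widehat G$, the definition of a \emph{linearization at infinity of grade $g$} \cite[Definition 4.12]{local} says precisely that $\rev_\ell\mathcal L$ is a linearization of $\rev_gG$ at $0$. Reversal preserves normal rank, so Theorem \ref{th:spectral} for these two matrices is the characterization at infinity \cite[Theorem 4.16]{local}.

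\section{Block full rank pencils without minimal bases}\label{sec:block}

The tool used in \cite{local} to recognize the pencils of \cite{nlep} as local linearizations is \cite[Theorem 5.4]{local}. It is proved there by passing to minimal polynomial bases and quoting \cite[Theorem 3.3]{BKL}. Lemma \ref{lem:complete} makes that passage unnecessary. The block elimination below is the one used in \cite{BKL} and in \cite[Theorem 3.2]{blockfull}; we only carry it out at a point.

\begin{theo}\label{th:block}
Consider a pencil
\[
L=\begin{bmatrix}M&K_2^T\\K_1&0\end{bmatrix},
\]
where $K_i$ has size $k_i\times(n_i+k_i)$ for $i=1,2$. Let $N_i$ be an $n_i\times(n_i+k_i)$ rational matrix with $K_iN_i^T=0$. Suppose that $K_i$ and $N_i$ are defined and have full row rank at every point of $\Omega\subseteq\F$, for $i=1,2$. Then $L$, with empty state matrix, is a linearization of $G=N_2MN_1^T$ in $\Omega$.
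\end{theo}

\begin{proof}
Fix $\la_0\in\Omega$. By Lemma \ref{lem:complete}, $K_i$ has a right inverse $Y_i$ defined at $\la_0$. The square matrix $V_i=[\,N_i^T\;\;Y_i\,]$ satisfies $K_iV_i=[\,0\;\;I_{k_i}\,]$. If $N_i(\la_0)^Tx+Y_i(\la_0)y=0$, multiplication by $K_i(\la_0)$ gives $y=0$, and then $x=0$ because $N_i(\la_0)$ has full row rank. So $V_i$ is regular at $\la_0$. Now
\[
\diag(V_2^T,I_{k_1})\,L\,\diag(V_1,I_{k_2})
=\begin{bmatrix}G&\ast&0\\ \ast&\ast&I_{k_2}\\0&I_{k_1}&0\end{bmatrix},
\]
where the starred blocks are defined at $\la_0$. Clearing them with the identity blocks and reordering gives $L\sim\diag(G,I_{k_1+k_2})$. With empty state matrix, $L$ is minimal and is its own transfer function, so Definition \ref{def:lin} is satisfied.
\end{proof}

For the version at infinity, suppose instead that $L$ has degree $1$, and that $\rev_1K_i$ and $\rev_{t_i}N_i$ are defined and have full row rank at $0$ for some integers $t_1,t_2$. Theorem \ref{th:block} shows that $\rev_1L$ is a linearization at $0$ of
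\[
(\rev_{t_2}N_2)(\rev_1M)(\rev_{t_1}N_1)^T=\rev_{1+t_1+t_2}G.
\]
Thus $L$, with empty state matrix, is a linearization of $G$ at infinity of grade $1+t_1+t_2$. This is \cite[Theorem 5.8]{local}.

\section{Conclusions}\label{sec:con}

The local Rosenbrock theorem follows from one local diagonalization of the state matrix and two completions of a basis. Once the state matrix has been reduced to a block that vanishes at the point, each of the two minimality conditions supplies a block pivot. Elimination then leaves the same pole-free block in the system matrix and in its transfer function. The statements in sets and at infinity, and the spectral characterization of local linearizations, follow without any appeal to the global theory of minimal system matrices.

\begin{thebibliography}{99}

\bibitem{strong}
A. Amparan, F. M. Dopico, S. Marcaida, I. Zaballa, Strong linearizations of rational matrices, \emph{SIAM J. Matrix Anal. Appl.} 39 (2018) 1670--1700.

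\bibitem{BGKR}
H. Bart, I. Gohberg, M. A. Kaashoek, A. C. M. Ran, \emph{Factorization of Matrix and Operator Functions: The State Space Method}, Birkh\"auser, Basel, 2008.

\bibitem{Coppel}
W. A. Coppel, Matrices of rational functions, \emph{Bull. Austral. Math. Soc.} 11 (1974) 89--113.

\bibitem{Cullen}
D. J. Cullen, Local system equivalence, \emph{Math. Systems Theory} 19 (1986) 67--78.

\bibitem{BKL}
F. M. Dopico, P. W. Lawrence, J. P\'erez, P. Van Dooren, Block Kronecker linearizations of matrix polynomials and their backward errors, \emph{Numer. Math.} 140 (2018) 373--426.

\bibitem{local}
F. M. Dopico, S. Marcaida, M. C. Quintana, P. Van Dooren, Local linearizations of rational matrices with application to rational approximations of nonlinear eigenvalue problems, arXiv:1907.10972 (July 2019); \emph{Linear Algebra Appl.} 604 (2020) 441--475.

\bibitem{blockfull}
F. M. Dopico, S. Marcaida, M. C. Quintana, P. Van Dooren, Block full rank linearizations of rational matrices, arXiv:2011.00955 (2020).

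\bibitem{EDD}
F. M. Dopico, V. Noferini, I. Zaballa, Rosenbrock's theorem on system matrices over elementary divisor domains, \emph{Linear Algebra Appl.} 710 (2025) 10--49.

\bibitem{GS}
I. C. Gohberg, E. I. Sigal, An operator generalization of the logarithmic residue theorem and the theorem of Rouch\'e, \emph{Math. USSR Sbornik} 13 (1971) 603--625.

\bibitem{nlep}
S. G\"uttel, R. Van Beeumen, K. Meerbergen, W. Michiels, NLEIGS: A class of fully rational Krylov methods for nonlinear eigenvalue problems, \emph{SIAM J. Sci. Comput.} 36 (2014) A2842--A2864.

\bibitem{Kailath}
T. Kailath, \emph{Linear Systems}, Prentice-Hall, Englewood Cliffs, 1980.

\bibitem{Mich}
G. Michaletzky, State-space approach to zero-modules of proper transfer functions, arXiv:1309.3153 (2013).

\bibitem{Rosen}
H. H. Rosenbrock, \emph{State-Space and Multivariable Theory}, Nelson, London, 1970.

\bibitem{WS}
B. F. Wyman, M. K. Sain, The zero module and essential inverse systems, \emph{IEEE Trans. Circuits Syst.} 28 (1981) 112--126.

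\end{thebibliography}

\end{document}
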